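\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\HGT}{\operatorname{HGT}}
\newcommand{\mmHG}{\operatorname{mmHG}}

\title{Polynomial-Time Discovery of Near-Optimal Position Weight Matrices in Long Random Sequences Ranked by a Noisy Monotone Response to the Best Match}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Polynomial-Time Discovery of Position Weight Matrices}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Binding experiments produce ranked lists of sequences, and motif discovery asks for the position weight matrix (PWM) whose ranking agrees best with the measured one. Existing tools search for it heuristically. We show that for long random sequences a near-optimal PWM can be found in polynomial time. The $N$ sequences have length $M$ and come from a known background, such as a Markov chain with positive transition probabilities. The measurement increases stochastically, in an arbitrary unknown way, with the best single-strand match to an arbitrary unknown real PWM of width $K$. If $M\ge CK\log(2K)$ and $N\ge M^C$, where $C$ depends on the background, then with high probability our algorithm returns a PWM whose Spearman correlation with the measurement is within $O(K/M)$ of the best possible. The logarithm of its mutual enrichment (mmHG) score is within $O(N(K/M)^{1/4})$ of the optimum over all PWMs of width $K$. If only the presence of a match above a threshold affects the measurement, the Spearman error can be made at most $\varepsilon$ once $M\ge CK\log(2K/\varepsilon)$ and $N\ge(M/\varepsilon)^C$.
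\end{abstract}

\section{Introduction}

Many high throughput experiments put a large collection of sequences in order, for example by the strength with which a protein binds them. The analysis then looks for a sequence feature that explains the order. The usual candidate is a position weight matrix, which gives a score to every window of $K$ consecutive letters and scores a sequence by its best window. MEME~\cite{meme} fits such matrices to a set of sequences by expectation maximization. DRIM~\cite{drim} works with the ranked list itself and searches for enriched words. RankMotif++~\cite{rankmotif} fits a matrix to pairwise preferences, and DeepBind~\cite{deepbind} trains matrices as the filters of a neural network. Leibovich and Yakhini~\cite{ly} assess a PWM by the mutual enrichment, or mmHG score~\cite{mitea}, of the measured ranking and the ranking that the PWM induces. They bound the p-value of any one matrix. They regard the search over all matrices as infeasible, and their tool mmHG-Finder improves a small number of seed words greedily. None of these methods is known to find a nearly best matrix.

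In the worst case this is to be expected. Akutsu \textit{et al.}~\cite{akutsu} proved that separating positive from negative sequences by a PWM is NP-hard when the size of the matrix is not bounded. Random sequences do not obviously help. The measurement does not say which window produced it, and overlapping windows are dependent. In a motif such as $[\mathrm{AC}]^K$, one of the test cases of~\cite{ly}, neighboring windows have almost the same score. Moreover, the relation between score and measurement is noisy and unknown.

In this work we show that de novo PWM search in long random sequences nevertheless takes polynomial time. We assume a known background of Markov type, a polynomially long list, and sequences of length $M\ge CK\log(2K)$ that are scored on one strand. Of the measurement we assume only that it depends on the sequence through its best window score, and increases stochastically with that score. We assume nothing about the matrix: there is no condition on its precision, information content or self-overlap. The algorithm returns a PWM whose Spearman correlation with the measurement is optimal up to $O(K/M)$ (Theorem~\ref{thm:main}). On the given list, this PWM nearly maximizes the overlap of the two rankings at every pair of cutoffs. Its log mmHG score is therefore optimal up to $O((K/M)^{1/4})$ per sequence (Corollary~\ref{cor:mmhg}). When the measurement only reflects whether a match is present, a length of order $K\log(2K/\varepsilon)$ suffices for Spearman error $\varepsilon$ (Theorem~\ref{thm:sites}).

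The method uses the ends of the sequences. Shifting a sequence by one letter removes a window at one end and adds a window at the other. The expected measurement changes only if one of these two windows is the best one. We first learn a set of words that almost never supply the best window, and require one end to lie in this set. The remaining change is due to the other end. The position of the best window is then known, and the search becomes a system of linear inequalities.

\section{Background and Definitions}

\subsection{PWM Motifs and Mutual Enrichment}

Let $\Sigma$ be an alphabet of $q\ge2$ letters and let $D=qK$. We identify a word of length $K$ with its $0/1$ indicator vector in $\mathbb{R}^D$. A PWM of width $K$ is a vector $v\in\mathbb{R}^D$, and it gives the word $x$ the score $\ip vx$. A sequence $X=X_1\dots X_M$ has $m=M-K+1$ \emph{windows} $x_i=X_i\dots X_{i+K-1}$. As in~\cite{ly}, its score is
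\[
F_v(X)=\max_{1\le i\le m}\ip v{x_i}.
\]

Given $N$ sequences ranked by a measurement, we rank them a second time by $F_v$. Ties in $F_v$ are broken by independent uniform labels, drawn once and used for all $v$. Let $b_v(n_1,n_2)$ count the sequences that are among the top $n_1$ of the first ranking and the top $n_2$ of the second. The mmHG score of $v$ is
\begin{align*}
\mmHG(v)&=\min_{1\le n_1,n_2\le N}\HGT\bigl(N,n_1,n_2,b_v(n_1,n_2)\bigr),\\
\HGT(N,n_1,n_2,b)&=\sum_{i\ge b}\binom{n_1}{i}\binom{N-n_1}{n_2-i}\Big/\binom N{n_2}.
\end{align*}
Smaller scores indicate stronger enrichment.

\subsection{Background Sequences}

A \emph{background} is a stationary random sequence over $\Sigma$ whose word probabilities $P(x)$ are computable in polynomial time and satisfy, for a known $\kappa>0$,
\begin{equation}\label{eq:bg}
P(\alpha)\ge\kappa,\qquad \kappa\le\frac{P(xy)}{P(x)P(y)}\le\frac1\kappa
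\end{equation}
for all letters $\alpha$ and words $x,y$. A stationary Markov chain of fixed order with positive transition probabilities is a background. Indeed, when $P(y\mid x)$ and $P(y)$ are written as products of conditional probabilities, only a bounded number of factors differ, and these are bounded below. Independent letters are a special case. For a set $S$ of words of equal length, put $P(S)=\sum_{x\in S}P(x)$. Throughout, $c$ and $C$ denote positive constants that depend only on $q$ and $\kappa$ and may change from line to line.

Suppose that the letters on which an event $E$ depends all precede those on which $E'$ depends. Summing \eqref{eq:bg} over words gives
\[
\kappa\Pr(E)\Pr(E')\le\Pr(E\cap E')\le\kappa^{-1}\Pr(E)\Pr(E').
\]
We call the use of these inequalities \emph{splitting}. For a first example, take any set of words of length $K$, and let $p$ be the probability that a run of $K$ consecutive windows includes one of them. Among $n$ consecutive windows there are $\lfloor n/2K\rfloor$ such runs with disjoint letters. By splitting,
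\begin{equation}\label{eq:decay}
\Pr(n\text{ consecutive windows avoid the set})\le(1-\kappa p)^{\lfloor n/2K\rfloor}\le Ce^{-cpn/K}.
\end{equation}

\subsection{Ranked Lists with a Monotone Response}

The list consists of $N$ independent items $(X,Y)$, where $X$ is a background sequence of length $M$ and $Y$ is its measurement. We say that the list has a \emph{monotone response} to the PWM $w$ if, for every $y$, the probability $\Pr(Y>y\mid X)$ is a nondecreasing function of $F_w(X)$. For example, $Y$ may be any nondecreasing function of $F_w(X)$ plus independent noise of any distribution. It may also be a Poisson read count whose mean grows with $F_w(X)$.

The algorithm receives $K$ and the sequences in order of $Y$, with ties broken at random. It knows neither $w$ nor the law of $Y$. Replacing $Y$ by its quantile, we assume that $Y$ is uniform on $[0,1]$. The function
\[
g(z)=\E[Y\mid F_w(X)=z]
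\]
is nondecreasing, with values in $[0,1]$.

Let $R_v$ be the population quantile of an item in the ranking by $F_v$ and the tie-breaking label. It is uniform on $[0,1]$. If $X'$ is an independent copy of $X$, the Spearman correlation of $v$ with the measurement is
\begin{equation}\label{eq:rho}
\rho(v)=12\,\E[YR_v]-3=6\,\E\bigl[g(F_w(X))\sgn(F_v(X)-F_v(X'))\bigr].
\end{equation}
The population overlap of the two tops is $H_v(s,t)=\Pr(Y>1-s,\ R_v>1-t)$. Among events of probability $t$ determined by $X$ and its label, the event $R_w>1-t$ collects the largest values of $\Pr(Y>1-s\mid X)$. Hence
\begin{equation}\label{eq:dom}
H_w\ge H_v,\qquad \rho(w)-\rho(v)=12\int_0^1\!\!\int_0^1(H_w-H_v)\,ds\,dt .
\end{equation}
The same argument applies to any way of scoring sequences, so $\rho(w)$ is the best correlation that any predictor can attain.

\section{Algorithms and Results}

\subsection{Locating the Best Window -- Introducing the Shift Identity}

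The score $F_w$ takes finitely many values, and on these we can write
\[
g(z)=g_0+\sum_\theta\mu_\theta\ind\{z\ge\theta\},\qquad\mu_\theta>0,\quad\sum_\theta\mu_\theta\le1 .
\]
We call the numbers $\theta$ in this sum \emph{levels}. At a given level, a \emph{site} is a word $x$ of length $K$ with $\ip wx\ge\theta$. A word is \emph{free} if none of its windows is a site. Levels are used only in the analysis. Define the loss
\[
L(v)=\sum_\theta\mu_\theta\Pr\bigl(F_w(X)\ge\theta>F_w(X'),\ F_v(X)\le F_v(X')\bigr).
\]
With $\delta=g(F_w(X))-g(F_w(X'))$, symmetrizing \eqref{eq:rho} gives
\begin{equation}\label{eq:loss}
\rho(w)-\rho(v)=6\,\E\bigl[\delta_+\bigl(1-\sgn(F_v(X)-F_v(X'))\bigr)\bigr]\le12L(v).
\end{equation}

Now consider a background sequence of length $M+1$, with windows $x_1,\dots,x_{m+1}$. Let $A_\theta$ be the event that $x_1$ is its only site, and $B_\theta$ the event that $x_{m+1}$ is its only site. The first $M$ letters contain a site while the last $M$ do not exactly when $A_\theta$ holds. The reverse happens exactly when $B_\theta$ holds. Therefore
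\begin{equation}\label{eq:shift}
\Delta:=g(F_w(X_1\dots X_M))-g(F_w(X_2\dots X_{M+1}))=\Delta^+-\Delta^-,
\end{equation}
where $\Delta^+=\sum_\theta\mu_\theta\ind_{A_\theta}$ and $\Delta^-=\sum_\theta\mu_\theta\ind_{B_\theta}$. The list need not contain any sequence together with its shift. Averages against $\Delta$ are available all the same.

\begin{lemma}\label{lem:est}
Let $\varphi$ be a given function of $X_1\dots X_{M+1}$ with $|\varphi|\le1$. Then $\E[\Delta\varphi]$ can be estimated within $\gamma$, with failure probability at most $\eta$, from $O(\gamma^{-2}\log(2/\eta))$ items. The same holds for $\E[\varphi]$, for $\E[g(F_w(X_1\dots X_M))\varphi]$, and for $\rho(v)$ with $v$ given.
\end{lemma}

\begin{proof}
After a uniformly random shuffle of the list, the items are independent, and we still know how any two measurements compare. For independent items $(X,Y)$ and $(X',Y')$, the bit $\ind\{Y>Y'\}$ has conditional mean $g(F_w(X))$ given $X$. Append to $X$ a letter drawn from its conditional law under the background, evaluate $\varphi$, and multiply by the bit. The result has mean $\E[g(F_w(X_1\dots X_M))\varphi]$. If we prepend a letter instead, then by stationarity the mean is $\E[g(F_w(X_2\dots X_{M+1}))\varphi]$. Omitting the bit gives $\E[\varphi]$. For $\rho(v)$ we use \eqref{eq:rho} and a third item. Hoeffding's inequality completes the proof. \qed
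\end{proof}

Every estimate below uses a fresh batch of items. We analyze the algorithm on the event that all estimates are accurate. Any run that exceeds its stated bounds is cut off.

Where $\Delta^+>0$, the first window is strictly the best, so $\ip w{x_1-x_j}>0$ for every $j>1$. These conditions are linear in $w$. The obstacle is $\Delta^-$, which has the same mean as $\Delta^+$. We remove it in Section~\ref{sec:mask}, after preparing a tool for cutting and joining sequences.

\subsection{Joining Words without Creating Sites}

From here on we fix a tolerance $\tau$ such that
\begin{equation}\label{eq:standing}
0<\tau\le\frac1{2m},\qquad m\ge C_1K\log(1/\tau),
\end{equation}
where $C_1$ is a sufficiently large constant. In particular, $m/K$ is large.

At a given level, let $u_n$ be the probability that $n$ consecutive windows include no site, with $u_n=1$ for $n\le0$. Put $p=1-u_K$ and $u=u_{m-K}$. The level is \emph{active} if $u\ge\tau$. A word $z$ of length $K$ is \emph{clear} if, for a random background word $y$ of length $K$, each of $zy$ and $yz$ is free with probability at least $1/2$. A clear word is not a site, and it remains clear at higher levels.

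\begin{lemma}\label{lem:join}
At an active level the following hold.
\begin{enumerate}
\item[(a)] We have $p\le\kappa^7/32$, and a window fails to be clear with probability at most $8p/\kappa$.
\item[(b)] Among $\ell$ given windows with disjoint letters, none is clear with probability at most $2^{-\ell}$. This remains true conditionally on an event that depends on later letters.
\item[(c)] Let $z,z'$ be clear, and let $y$ be a random background word of length $n$, where $3K\le n\le m$. Then $zyz'$ is free with probability at least $\kappa^2u/8$.
\end{enumerate}
\end{lemma}

We call a word $y$ for which $zyz'$ is free a \emph{bridge} between $z$ and $z'$.

\begin{proof}
(a) The bound on $p$ follows from $u\ge\tau$, \eqref{eq:decay} and \eqref{eq:standing}. For independent background words $z,y$ of length $K$, the word $zy$ contains a site with probability at most $(1-u_{K+1})/\kappa\le2p/\kappa$. So does $yz$. Apply Markov's inequality to each.

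(b) By splitting, the probability is at most $(8p/\kappa^2)^\ell$.

(c) We first show that $u_{k-K}\le2u_k$ for all $k$, by the induction familiar from the Lov\'asz local lemma. For $k\le K$ we have $u_k\ge1-p\ge1/2$. For $k>K$, the windows $1,\dots,k-2K$ share no letter with the windows $k-K+1,\dots,k$. Hence
\[
u_{k-K}-u_k\le\kappa^{-1}p\,u_{k-2K}\le2\kappa^{-1}p\,u_{k-K}\le u_{k-K}/2 .
\]

Write $y=y^1y^2y^3$, where $y^1$ and $y^3$ have length $K$. Then $y^2$ has $k=n-3K+1$ windows. By splitting, the words $zy^1$, $y^2$ and $y^3z'$ are all free with probability at least $\kappa^2u_k/4$. In that case any site of $zyz'$ is among the first $K$ or the last $K$ windows of $y$. Each of these two runs shares letters with at most $K$ windows of $y^2$. So, for each run, the probability that it contains a site while $y^2$ is free is at most $\kappa^{-1}p\,u_{k-K}\le2\kappa^{-1}p\,u_k$. Thus $zyz'$ is free with probability at least $(\kappa^2/4-4p/\kappa)u_k\ge\kappa^2u/8$. \qed
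\end{proof}

\subsection{A Refined Identity -- Masking One End}\label{sec:mask}

If no level is active, then $L(v)\le\tau$ for every $v$. We therefore assume that there is a lowest active level $\theta_0$. By shifting the columns of $w$ and rescaling, we also assume that every column has minimum $0$ and that the largest entry is $1$. Thus $\|w\|\le\sqrt D$.

Let $G$ be the set of words $z$ that are clear at level $\theta_0$ and satisfy $\ip wz\le\theta_0-1$. These words are clear at every active level. We claim that
\begin{equation}\label{eq:G}
P(G)\ge\kappa^6/4 .
\end{equation}
Choose a column in which a letter $\alpha$ has weight $1$ and a letter $\beta$ has weight $0$. The words that have $\alpha$ in this position and score below $\theta_0$ have total probability at least $\kappa-p\ge\kappa/2$. Replacing $\alpha$ by $\beta$ is injective on these words and lowers the score by $1$. By \eqref{eq:bg}, it multiplies the probability by at least $\kappa^5$. Removing the words that are not clear costs at most $8p/\kappa\le\kappa^6/4$, which proves \eqref{eq:G}.

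\begin{lemma}\label{lem:mask}
There are constants $c_2,C_2>0$ and a procedure that lists pairs $(S,r)$, with $S\subseteq\Sigma^K$ and $r>0$, at least one of which satisfies
\begin{equation}\label{eq:mask}
P(G\cap S)\ge c_2r,\qquad \E\bigl[\Delta^-\ind\{x_{m+1}\in S\}\bigr]\le C_2\tau r .
\end{equation}
The numbers of steps, estimates and pairs, the inverse accuracy of each estimate, the values $1/r$, and the time to test membership in $S$ are all polynomial in $1/\tau$.
\end{lemma}

We call a pair that satisfies \eqref{eq:mask} a \emph{mask}. To find one, we compare the two end windows only when a trial matrix gives them the same score. The resulting update is orthogonal to the trial matrix and never points away from $w$. Its analysis follows that of the perceptron, which Kalai and Sastry~\cite{isotron} extended to unknown monotone responses.

\begin{proof}
\emph{The procedure.} For an integer matrix $h$, let $S_k=\{x\in\Sigma^K:\ip hx=k\}$. Here $k$ runs over the $n=2\|h\|_1+1$ integers with $|k|\le\|h\|_1$. Estimate $P(S_k)$ within $1/(2n)$ and add $1/n$. This gives numbers $r_k$ with
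\[
r_k\ge\max\{P(S_k),1/(2n)\},\qquad\sum_kr_k\le5/2 .
\]
Define
\[
\Phi(h)=\sum_k\frac1{r_k}\,\E\bigl[\Delta\,\ind\{x_1,x_{m+1}\in S_k\}\,(x_1-x_{m+1})\bigr].
\]
Then $\ip h{\Phi(h)}=0$. By splitting,
\[
\|\Phi(h)\|\le\frac{\sqrt{2K}}\kappa\sum_k\frac{P(S_k)^2}{r_k}\le\frac{\sqrt{2K}}\kappa .
\]

Let $\Lambda=\lceil\tau^{-4}\rceil$ and $h_0=0$. For $0\le t<\Lambda^2$, estimate each coordinate of $\Phi(h_t)$ within $1/\Lambda$, multiply by $\Lambda$, round to an integer, and add the result to $h_t$. Thus
\[
h_{t+1}=h_t+\Lambda\Phi(h_t)+e_t,\qquad\|e_t\|\le2\sqrt D .
\]
List all the pairs $(S_k,r_k)$ that arise. Orthogonality gives
\[
\|h_{t+1}\|\le\sqrt{\|h_t\|^2+2K\Lambda^2/\kappa^2}+2\sqrt D .
\]
By induction, $\|h_t\|\le\Lambda\sqrt{2Kt}/\kappa+2t\sqrt D\le C\sqrt K\Lambda^2$. Hence $n\le CK\Lambda^2$ in every round, which proves the polynomial bounds. Moreover,
\[
\Lambda\sum_{t<\Lambda^2}\ip w{\Phi(h_t)}\le\|w\|\bigl(\|h_{\Lambda^2}\|+2\Lambda^2\sqrt D\bigr)\le CK\Lambda^2 .
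\]
So some $h=h_t$ satisfies
\begin{equation}\label{eq:small}
\ip w{\Phi(h)}\le CK/\Lambda .
\end{equation}
We show that this round contains a mask.

\emph{Replacing the left end.} Fix $k$, and put $\beta_\theta=\Pr(B_\theta,\ x_{m+1}\in S_k)$. If $\theta$ is not active, splitting gives $\beta_\theta\le uP(S_k)/\kappa\le\tau r_k/\kappa$.

Let $\theta$ be active, and consider the windows $x_{\ell K+1}$ for $4\le\ell\le\lfloor m/K\rfloor-1$. By Lemma~\ref{lem:join}(b) and \eqref{eq:standing}, the probability that none is clear and $x_{m+1}\in S_k$ is at most $\tau r_k$. Hence, for some $\ell$, the following event has probability at least $(\beta_\theta-\tau r_k)/m$: the suffix starting at letter $\ell K+1$ begins with a clear window, its only site is its last window, and that window lies in $S_k$.

Precede such a suffix by a word of $G\cap S_k$ and a bridge of length $(\ell-1)K$. The resulting sequence lies in $B_\theta$. By \eqref{eq:bg} and Lemma~\ref{lem:join}(c),
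\begin{equation}\label{eq:replace}
\Pr(B_\theta,\ x_1\in G\cap S_k,\ x_{m+1}\in S_k)\ge\frac{c\tau}m\,P(G\cap S_k)\,(\beta_\theta-\tau r_k).
\end{equation}

\emph{Finding the mask.} By \eqref{eq:shift},
\[
\Delta\,\ip w{x_1-x_{m+1}}=\sum_\theta\mu_\theta(\ind_{A_\theta}+\ind_{B_\theta})\,\bigl|\ip w{x_1-x_{m+1}}\bigr| .
\]
All terms are nonnegative, and the last factor is at least $1$ on the event in \eqref{eq:replace}. Write $a_k=\E[\Delta^-\ind\{x_{m+1}\in S_k\}]=\sum_\theta\mu_\theta\beta_\theta$. Summing \eqref{eq:replace} over the active levels and using the bound on $\beta_\theta$ for the others, we get
\[
\ip w{\Phi(h)}\ge\frac{c\tau}m\sum_k\frac{P(G\cap S_k)}{r_k}\,\bigl(a_k-\tau r_k/\kappa\bigr)_+ .
\]
Let $J$ be the set of $k$ with $P(G\cap S_k)\ge\kappa^6r_k/20$. The sets $S_k$ with $k\notin J$ cover a part of $G$ of probability at most $\kappa^6/8$. By \eqref{eq:G}, $\sum_{k\in J}r_k\ge\kappa^6/8$. On the other hand, \eqref{eq:small} gives
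\[
\sum_{k\in J}\bigl(a_k-\tau r_k/\kappa\bigr)_+\le\frac{CmK}{\tau\Lambda}\le C\tau .
\]
Therefore $a_k\le C\tau r_k$ for some $k\in J$, and $(S_k,r_k)$ is a mask. \qed
\end{proof}

For a mask $(S,r)$, define a nonnegative measure $\nu$ on $\{-1,0,1\}^D$ by
\begin{equation}\label{eq:nu}
\int\varphi\,d\nu=\frac1r\,\E\bigl[\Delta^+\ind\{x_{m+1}\in S\}\,\varphi(x_1-x_{8K+1})\bigr].
\end{equation}
Every $d$ in its support satisfies $\ip wd>0$. If $|\varphi|\le1$, replacing $\Delta^+$ by $\Delta$ changes the right side by at most $C_2\tau$. So Lemma~\ref{lem:est} estimates $\int\varphi\,d\nu$ within $(C_2+1)\tau$.

\subsection{Solving Linear Inequalities from Averages}

We now need a matrix that satisfies most of the inequalities $\ip vd>0$, although we see only averages over $\nu$. The gaps $\ip wd$ may be exponentially small. This difficulty was overcome in the study of noisy halfspaces~\cite{bfkv,cohen,dv}. The next lemma is a version of those results, with a short proof for completeness.

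We use the shallow cut of the ellipsoid method~\cite[Section 3.3]{gls}. For a unit vector $e\in\mathbb{R}^D$, $D\ge2$, the set $\{z:\|z\|\le1,\ \ip ze\ge-1/(2D)\}$ lies in an explicitly computable ellipsoid of volume at most $\exp(-1/(20D))$ times that of the unit ball. Running times count arithmetic operations, including square roots.

For a measure $\nu$ and a vector $v$, let $V(v)=\nu\{d:\ip vd\le0\}$ be the mass of the violated inequalities.

\begin{lemma}\label{lem:lp}
Let $\nu$ be a finite measure on $\{-1,0,1\}^D$ whose support lies in an open halfspace $\{d:\ip wd>0\}$. Suppose that $\int\varphi\,d\nu$ can be estimated within $\gamma$ whenever $|\varphi|\le1$. Then polynomially many estimates and operations, in terms of $D$, suffice to find $v$ with $V(v)\le6D^3\gamma$.
\end{lemma}

\begin{proof}
The system $\ip{w^*}d\ge1$, for $d$ in the support, is feasible. By Cramer's rule it has a solution with entries at most $D!$ in absolute value. Every point of the ball $\mathcal B$ of radius $1/D$ around this solution has positive inner product with the whole support. We maintain an ellipsoid $\{v+Tz:\|z\|\le1\}$ that contains $\mathcal B$. We start with the ball of radius $(D+1)!$ around the origin.

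For $d\ne0$ put $y(d)=T^{\top}d/\|T^{\top}d\|$, and put $y(0)=0$. If $\ip vd\le0$, $d$ is in the support and $v+Tz\in\mathcal B$, then $\ip z{y(d)}>0$. For every coordinate $k$ and sign $\sigma$, let
\[
a_{k,\sigma}=\int y(d)\,\ind\{\ip vd\le0,\ \sigma y_k(d)>0\}\,d\nu .
\]
Then $\ip z{a_{k,\sigma}}\ge0$ whenever $v+Tz\in\mathcal B$. Looking at coordinate $k$ of $a_{k,\sigma}$ and using $\|y(d)\|_1\ge1$, we also get $\sum_{k,\sigma}\|a_{k,\sigma}\|\ge V(v)$.

Estimate these $2D$ vectors, each with error at most $\sqrt D\gamma$ in norm. If all estimates have norm at most $2D^{3/2}\gamma$, then $V(v)\le6D^{5/2}\gamma$ and we return $v$. Otherwise, normalize a longer estimate to a unit vector $e$. Then $\ip ze\ge-1/(2D)$ whenever $v+Tz\in\mathcal B$, so a shallow cut gives a smaller ellipsoid that contains $\mathcal B$. Comparing volumes shows that there are at most $O(D^3\log D)$ cuts. \qed
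\end{proof}

\subsection{Assessment of Accuracy}

The measure \eqref{eq:nu} compares two fixed windows of one sequence. The loss compares the best windows of two independent sequences. We relate them by joining the relevant parts of the two sequences into one.

\begin{lemma}\label{lem:acc}
Let $(S,r)$ be a mask and let $\nu$ be given by \eqref{eq:nu}. Every PWM $v$ satisfies $L(v)\le CK/m+Cm^4V(v)$.
\end{lemma}

\begin{proof}
Fix a level $\theta$. Let $E$ be the event that $X$ contains a site, $X'$ is free, and $F_v(X)\le F_v(X')$. It suffices to prove
\begin{equation}\label{eq:level}
\Pr(E)\le\frac{CK}m+\frac{Cm^4}r\Pr\bigl(A_\theta,\ x_{m+1}\in S,\ \ip v{x_1-x_{8K+1}}\le0\bigr)
\end{equation}
and to sum with weights $\mu_\theta$. Since $\Pr(E)\le u$, we may assume $u\ge1/m$, so that the level is active. Let $n=\lfloor m/K\rfloor$. For $1\le\ell\le n$, \emph{block} $\ell$ consists of the windows $(\ell-1)K+1,\dots,\ell K$.

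\emph{A piece of $X$.} Let $x_i$ be the last site of $X$. We discard the outcomes in which $i>m-2K$ or $x_{i+2K}$ is not clear. The first case has probability at most $2p$. In the second case, $x_i$ is the last site of its block, an event determined by letters that precede $x_{i+2K}$. By splitting and Lemma~\ref{lem:join}(a), each block contributes at most $Cp^2$. Since $X'$ is independent of $X$ and must be free, \eqref{eq:decay} bounds the discarded part of $E$ by
\[
C\Bigl(p+\frac{p^2m}K\Bigr)e^{-cpm/K}\le\frac{CK}m .
\]

\emph{A piece of $X'$.} Condition on $X$. Call a word $x$ a \emph{rival} if $\ip vx\ge\ip v{x_i}$. On $E$, some window of $X'$ is a rival. Let $p'$ be the probability that a block contains a rival, and call the blocks $3,\dots,n-2$ \emph{inner}. The other windows of $X'$ are covered by five runs of $K$ windows and share no letter with the blocks $4,\dots,n-3$. So the probability that $X'$ has a rival, but none in an inner block, is at most $Cp'e^{-cp'm/K}\le CK/m$. We discard these outcomes.

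Otherwise, let $x'_j$ be the first rival in an inner block, say block $\ell$. We also discard the outcomes of $E$ in which $x'_{j-2K}$ or $x'_{j+2K}$ is not clear. For a given $\ell$, such an outcome implies three events, which depend on disjoint intervals of letters.
\begin{enumerate}
\item Block $\ell$ has a first rival, and one of the two windows at distance $2K$ from it is not clear. Splitting for each position of that rival and summing gives probability at most $Cp'p$.
\item The blocks $\lceil\ell/2\rceil+2,\dots,\ell-4$, if there are any, contain no rival. By \eqref{eq:decay}, this has probability at most $Ce^{-cp'\ell}$.
\item The longer of the two ranges of blocks $1,\dots,\lceil\ell/2\rceil$ and $\ell+4,\dots,n$ contains no site. This range has at least $(n-3)/3$ blocks, so the probability is at most $Ce^{-cpm/K}$.
\end{enumerate}
By splitting, the total probability discarded in this step is at most
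\[
Cp\,e^{-cpm/K}\sum_{\ell\ge1}p'e^{-cp'\ell}\le\frac{CK}m .
\]

\emph{Joining the pieces.} On the rest of $E$, the words $\xi=X_i\dots X_{i+3K-1}$ and $\xi'=X'_{j-2K}\dots X'_{j+3K-1}$ have the following properties:
\begin{itemize}
\item the only site of $\xi$ is its first window, and its last window is clear;
\item $\xi'$ is free, and its first and last windows are clear;
\item under $v$, the central window of $\xi'$ scores at least as much as the first window of $\xi$.
\end{itemize}
Let $Q$ be the probability that independent background words of lengths $3K$ and $5K$ have these properties. By stationarity and a union bound over $i$ and $j$, we have $\Pr(E)\le CK/m+m^2Q$.

For every such pair, form the sequences $\xi\,y\,\xi'y'z$, where $z\in G\cap S$ and $y,y'$ are bridges of lengths $3K$ and $m-11K$ between the adjacent clear windows. These sequences have length $M+1$ and lie in $A_\theta$. Their last window is in $S$, and their window $8K+1$ is the central window of $\xi'$. By \eqref{eq:bg}, Lemma~\ref{lem:join}(c) and \eqref{eq:mask}, the probability on the right of \eqref{eq:level} is at least
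\[
\kappa^4\,Q\,(\kappa^2u/8)^2\,P(G\cap S)\ge cQr/m^2 .
\]
This proves \eqref{eq:level}. \qed
\end{proof}

\subsection{Application in PWM Motif Search}

We now assemble the search.

\medskip\noindent\underline{Input:}
\begin{itemize}
\item a ranked list of $N$ sequences of length $M$;
\item the motif width $K$ and the background.
\end{itemize}

\noindent\underline{Algorithm:}
\begin{enumerate}
\item Shuffle the items, keeping their ranks, and set $\tau=m^{-7}$.
\item List the pairs $(S,r)$ of Lemma~\ref{lem:mask}.
\item For each pair, run the procedure of Lemma~\ref{lem:lp} with $\gamma=(C_2+1)\tau$. Answer its requests by estimating \eqref{eq:nu} within $\tau$, with $\Delta$ in place of $\Delta^+$. If the run exceeds its bound on the number of cuts, return the current center.
\item Estimate $\rho$ within $\tau$ for each returned matrix, and output the matrix $\hat v$ with the largest estimate.
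\end{enumerate}

\begin{theorem}\label{thm:main}
For every background there is a constant $C$ with the following property. Let $w$ be any real PWM of width $K$, let $0<\eta<1$, and suppose that
\[
M\ge CK\log(2K),\qquad N\ge M^C\log(2/\eta).
\]
Given a ranked list with a monotone response to $w$, the algorithm runs in time polynomial in $N$. With probability at least $1-\eta$, it outputs a PWM $\hat v$ of width $K$ such that
\[
\rho(\hat v)\ge\rho(w)-CK/M .
\]
\end{theorem}

\begin{proof}
The condition on $M$ gives $m\ge M/2$ and \eqref{eq:standing}. The algorithm makes polynomially many estimates in terms of $m$. Each concerns a polynomially bounded function and has inverse polynomial accuracy. By Lemma~\ref{lem:est} and a union bound, $N$ items suffice to make all of them accurate with probability at least $1-\eta$.

If no level is active, every matrix has loss at most $\tau$. Otherwise, step~2 lists a mask. For this mask, step~3 returns a matrix $v$ with $V(v)\le CK^3m^{-7}$. Lemma~\ref{lem:acc} gives $L(v)\le CK/m+C(K/m)^3\le CK/M$. By \eqref{eq:loss}, $\rho(v)\ge\rho(w)-CK/M$. Step~4 loses at most $2\tau$. \qed
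\end{proof}

The theorem concerns a population quantity. It also solves, up to an additive error, the optimization problem of~\cite{ly} on the list at hand.

\begin{corollary}\label{cor:mmhg}
Under the assumptions of Theorem~\ref{thm:main}, with a larger $C$, the following hold with probability at least $1-\eta$. For all PWMs $v$ of width $K$ and all cutoffs $n_1,n_2$,
\begin{equation}\label{eq:overlap}
b_{\hat v}(n_1,n_2)\ge b_v(n_1,n_2)-CN(K/M)^{1/3}.
\end{equation}
Moreover,
\[
\log\mmHG(\hat v)\le\min_v\log\mmHG(v)+CN(K/M)^{1/4}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eta/2$. By \eqref{eq:dom}, the function $H_w-H_{\hat v}$ is nonnegative and has integral at most $CK/M$. It is $1$-Lipschitz in each variable and vanishes on the boundary of the unit square. If its maximum is $a$, it is at least $a/2$ on a square of side $a/2$, so $a^3/8\le CK/M$. Hence $H_{\hat v}\ge H_v-C(K/M)^{1/3}$ for every $v$.

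The variable $R_v$ depends on $v$ only through the signs of the at most $q^{2K}$ linear forms $\ip v{x-x'}$, where $x,x'\in\Sigma^K$. These forms have at most $(Cq^{2K})^D\le e^{CK^2}$ sign patterns. Apply Hoeffding's inequality to each pattern and to each point $(s,t)$ of a grid of mesh $1/M$, and extend to other points by monotonicity. With probability at least $1-\eta/2$, the fraction of items with $Y>1-s$ and $R_v>1-t$ is within $C/M$ of $H_v(s,t)$, for all $v,s,t$. The cases $t=1$ and $s=1$ show that the cutoffs $n_1,n_2$ correspond to values $s,t$ within $C/M$ of $n_1/N,n_2/N$. Thus
\[
\bigl|b_v(n_1,n_2)/N-H_v(n_1/N,n_2/N)\bigr|\le C/M
\]
for all $v$, including $\hat v$. This proves \eqref{eq:overlap}.

Fix $n_1,n_2$. By Stirling's formula, the hypergeometric probability of overlap exactly $i$ is $\exp(-NI_i+O(\log N))$, where $I_i$ is the mutual information of the corresponding $2\times2$ table. Since $x\log x$ is H\"older continuous of order $3/4$ on $[0,1]$, we have $|I_i-I_{i'}|\le C(|i-i'|/N)^{3/4}$. Let $b,b'$ be feasible overlaps with $b\ge b'-\gamma N$. Comparing each term $i\ge b$ with the term $\max(i,b')$ gives
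\[
\log\HGT(N,n_1,n_2,b)\le\log\HGT(N,n_1,n_2,b')+CN\gamma^{3/4}+C\log N .
\]
Apply this at the best cutoffs of the best matrix $v$, with $\gamma=C(K/M)^{1/3}$. The term $C\log N$ is absorbed because $N\ge M$. \qed
\end{proof}

\subsection{Bound and Unbound Sequences}

Suppose now that the measurement only reflects whether a sequence contains a site. This covers positive and negative sets, with unknown rates of random mislabeling. In this case the error term $K/M$ can be removed.

\begin{theorem}\label{thm:sites}
For every background there is a constant $C$ with the following property. Suppose that the list has a monotone response to a real PWM $w$ of width $K$, and that the law of $Y$ given $X$ depends only on whether $F_w(X)$ reaches an unknown threshold. Let $0<\varepsilon,\eta<1$, and suppose that
\[
M\ge CK\log(2K/\varepsilon),\qquad N\ge(M/\varepsilon)^C\log(2/\eta).
\]
Then an algorithm running in time polynomial in $N$ outputs, with probability at least $1-\eta$, a PWM $\hat v$ of width $K$ with $\rho(\hat v)\ge\rho(w)-\varepsilon$.
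\end{theorem}

\begin{proof}
Take $\tau=(\varepsilon/m)^5$, which satisfies \eqref{eq:standing}. There is at most one level $\theta$, with weight $\mu$. If there is none, or if $u<\varepsilon$, every matrix has loss at most $\varepsilon$. So assume $u\ge\varepsilon$, which makes the level active.

Lemma~\ref{lem:mask} lists a mask $(S,r)$. The reversed sequences also satisfy \eqref{eq:bg}. Applied to them, the lemma lists a pair $(S',r')$ with $P(G\cap S')\ge c_2r'$ and $\E[\Delta^+\ind\{x_1\in S'\}]\le C_2\tau r'$. In place of \eqref{eq:nu}, define
\begin{align*}
\int\varphi\,d\nu={}&\frac1r\,\E\bigl[\Delta^+\ind\{x_{m+1}\in S\}\varphi(x_1)\bigr]
+\frac1{r'}\,\E\bigl[\Delta^-\ind\{x_1\in S'\}\varphi(x_{m+1})\bigr]\\
&+\mu\,\E\Bigl[\ind\{X\text{ is free}\}\sum_{j=1}^m\varphi(-x_j)\Bigr].
\end{align*}
The support consists of sites and of negatives of words that are not sites. Subtracting a number slightly smaller than $\theta$ from the first column of $w$ gives a vector with positive inner product with all of them.

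We estimate the first two terms with $\Delta$ and $-\Delta$ in place of $\Delta^+$ and $\Delta^-$. For the third we use $\mu\ind\{X\text{ is free}\}=g_0+\mu-g(F_w(X))$. We try all listed pairs $(S,r)$ and $(S',r')$, and all multiples of $\tau/m$ in $[0,1]$ as values of $g_0+\mu$. For one of these choices all estimates are accurate within $C\tau$, and Lemma~\ref{lem:lp} returns $v$ with $V(v)\le CK^3\tau$.

If $F_v(X)\le F_v(X')$, then $F_v(X')\ge0$ or $F_v(X)\le0$. Hence
\[
L(v)\le\mu\Pr(X\text{ is free},\ F_v(X)\ge0)+\mu\Pr(X\text{ has a site},\ F_v(X)\le0).
\]
The first summand is at most $V(v)$, by the third term of $\nu$.

For the second summand, Lemma~\ref{lem:join}(b) shows that $X$ has a clear window $x_j$ with $m/3\le j\le2m/3$, except with probability at most $\tau$. Suppose that some site precedes $x_j$, and let $x_i$ be the last such site. The word $X_i\dots X_{j+K-1}$ ends in a clear window, its only site is its first window, and $v$ gives that window a score of at most $0$. For fixed $i<j$, let $Q$ be the probability of these properties. Append to such a word a bridge of length $m-K-(j-i)$ and a word of $G\cap S$. The result lies in $A_\theta$ and contributes a violated inequality to the first term of $\nu$. By Lemma~\ref{lem:join}(c) and \eqref{eq:mask}, $V(v)\ge c\mu Q\varepsilon$. If instead a site follows $x_j$, the mirror argument uses $S'$ and the second term of $\nu$.

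Summing over $i$ and $j$ gives $L(v)\le\tau+Cm^2V(v)/\varepsilon\le C\varepsilon$. We select among the returned matrices as in step~4 and count items as in Theorem~\ref{thm:main}. Rescaling $\varepsilon$ by a constant completes the proof. \qed
\end{proof}

\subsection{Comparison to Earlier Guarantees}

In the language of learning theory, a sequence is a bag of windows, and a PWM is a convolutional filter with max pooling. Blum and Kalai~\cite{bk} reduce learning from bags to learning with random noise when the members of a bag are independent. Overlapping windows are not. Sabato and Tishby~\cite{st} allow dependence, but their reduction needs a learner that tolerates arbitrary one-sided errors, which the noise-tolerant halfspace algorithms~\cite{bfkv,cohen,dv} do not provide.

For uniform binary sequences, the free sequences form an intersection of $m$ halfspaces. Kane's bound~\cite{kane} for general intersections then gives a learning time of $M^{O(\log M/\varepsilon^2)}$, with an output that is not a PWM. Under its length condition, Theorem~\ref{thm:sites} takes time polynomial in $M$ and $1/\varepsilon$ and returns a PWM.

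Goel, Klivans and Meka~\cite{gkm} learn a filter with overlapping windows in polynomial time. They use average pooling, a known activation and a symmetric input distribution. Brutzkus and Globerson~\cite{bg} analyze max pooling for disjoint windows drawn from a set of orthogonal patterns. Theorem~\ref{thm:main} treats max pooling over fully overlapping windows of a discrete sequence, for every filter and every monotone response, from ranks alone.

\section{Concluding Remarks}

For long sequences drawn from a known background and ranked by a monotone response to their best match, a near-optimal PWM can be found in polynomial time. The width may grow as fast as a constant times $M/\log M$, far beyond the range in which all words of length $K$ can be enumerated. The guarantee concerns the induced ranking. The entries of $w$ are in general not determined by the data.

The degree of our polynomial is large and we have not tried to reduce it, so the algorithm establishes tractability and is not a practical replacement for existing tools. We do not know whether the term $K/M$ in Theorem~\ref{thm:main} can be removed for general responses. The proof also does not cover sequences only slightly longer than the motif, scores taken over both strands, or scores that add the contributions of several windows. In the last two cases, the shift identity no longer yields the linear inequalities that we use.

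\end{document}
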